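# Storage and Speed of Convergence in Universal Prefetching

Claude

*Autonomous unpublished manuscript*

## Abstract

Vitter and Krishnan showed that a prefetcher built on Ziv–Lempel compression approaches the optimal fault rate of every Markov source. Their bound on its convergence is slow, and its data structure is large. We show how far these two defects can be repaired together.

Consider sources with $s$ states over $\alpha\le s$ pages, a cache of at most $\alpha/2$ pages, and a prefetcher that keeps $B$ bits between accesses but may compute without limit. Let the target excess fault rate $\epsilon$ satisfy $s^{\delta}\le 1/\epsilon^2\le s^{1-\delta}$, for fixed $\delta$ and large $s$. There are three regimes.

- With $o(s\alpha\lg s)$ bits, the target is never reached.
- From $O(s\alpha\lg s)$ bits up to $s^{1-\delta}\alpha/\epsilon^2$ bits, reaching it takes $\alpha^{\Theta(\lg s/\epsilon^2)}$ accesses, matching the bound for Ziv–Lempel.
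- With $O(s\alpha\lg s\lg\alpha/\epsilon^2)$ bits, polynomially many accesses suffice.

The lower bounds are unconditional. For two pages, a recent theorem on noisy parities lets us determine the best excess, within factors polylogarithmic in $s$, for all $B$ above the first threshold and all horizons up to $2^{\Omega(s)}$.

## 1 Introduction

A prefetcher learns from past page accesses and uses what it has learned to fill the cache. What it has learned must be stored, often in the same fast memory that the prefetcher is meant to manage.

Vitter and Krishnan [ViK] proved that a prefetcher $\mathcal P$ driven by the Ziv–Lempel parse tree is asymptotically as good as one that knows the Markov source. Suppose that the source has $s$ states and $\alpha\le s$ pages, and that $n\le 2^s$. Tracking the terms in their analysis bounds the excess fault rate after $n$ accesses by
$$O\Big(\sqrt{\lg s\,\lg\alpha/\lg n}\Big).$$
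Excess $\epsilon$ is thus guaranteed after $\alpha^{O(\lg s/\epsilon^2)}$ accesses, by which time the tree may be nearly that large. Their paper closes by raising the problem of reducing this storage.

Later work has treated speed and storage separately. Convergence at a polynomial rate is possible when storage is unrestricted; see Krishnan and Vitter [KrV] for prefetching and Han, Jiang, and Wu [HJW] for logarithmic loss. Sharan, Kakade, Liang, and Valiant [SKL] gave lower bounds for hidden Markov models. These apply to predictors that consult a short window or, under a complexity assumption, run in polynomial time. Neither restriction concerns the size of the learned model. Curewitz, Krishnan, and Vitter [CKV] studied storage limits empirically. Meron and Feder [MeF] analyzed finite-memory predictors in the limit of long sequences; see also the survey [BOS]. We know of no earlier tradeoff between storage and convergence time for this class of sources.

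In this paper we show that, when $1/\epsilon^2$ is a fixed power of $s$ below $s$, *to converge substantially faster than the Ziv–Lempel bound, a prefetcher needs nearly enough storage to hold an entire training sequence.* We also show that the Ziv–Lempel bound itself can be met with the least possible order of storage. Between these two thresholds, extra storage changes only the constant in the exponent.

Our algorithm compresses its own dictionary. It borrows two ideas: naming a sample by its position in a fixed list [HJM], and recomputing the weights of hypotheses from a short transcript [SVW]. Our lower bounds use sources that compute a sparse parity and then release it slowly. Parities were planted in automata in [KMR], and slightly biased outputs appear in the window bound of [SKL]. The potential argument in Section 5.2 is due to Raz [Raza, Razb] and Garg, Raz, and Tal [GRT], with related versions in [BOY, GKR]. We prove it in the form that prediction requires.

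Section 2 states the results. Sections 3 and 4 present and analyze the prefetcher, and Section 5 proves the lower bounds.

## 2 Models and Main Results

The set $A$ of pages has size $\alpha$, and the cache holds $k$ pages. Throughout,
$$2\le\alpha\le s,\qquad 1\le k\le\alpha/2,$$
and $s$ exceeds an absolute constant. The letters $c$ and $C$ denote positive absolute constants, which may vary between statements. We write $\lg$ for $\log_2$ and measure Kullback–Leibler divergence in nats.

**Definition 1** A *Markov source* $M$ has at most $s$ states, one of them the start state. In state $z$ it emits page $a$ with probability $p(z,a)$ and moves to state $g(z,a)$. We write $Q_z(y)$ for the probability that its output from state $z$ begins with the string $y$.

As in [ViK], a prefetcher may reload the whole cache before each access. The optimal prefetcher knows $M$ and caches the $k$ most probable pages of the current state. Its expected fault rate on $n$ accesses is $F_M(n)$.

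**Definition 2** A *$B$-bit prefetcher* has at most $2^B$ memory states. It chooses the cache from its memory state, and chooses its next memory state from the current one and the page accessed. Both choices may be random and may depend on the time. Its *excess* is its expected fault rate on the first $n$ accesses, minus $F_M(n)$. We denote by $\Delta(B,n)$ the infimum, over $B$-bit prefetchers, of the worst excess over all sources.

Only the storage carried between accesses is charged, as for any finite state machine. Our algorithms count their own clocks against $B$, but they are not computationally efficient. Each access makes a nonnegative expected contribution to the excess, a fact we use repeatedly.

The first threshold is the space needed to write down a next-state function.

**Theorem 1** *If $B\le (s\alpha\lg s)/100$, then $\Delta(B,n)>1/80$ for every $n$.*

The next two theorems are our main results.

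**Theorem 2** *Fix $0<\delta<1/2$, let $s$ be sufficiently large in terms of $\delta$, and let $s^\delta\le1/\epsilon^2\le s^{1-\delta}$. If*
$$B\le s^{1-\delta}\alpha/\epsilon^2\quad\text{and}\quad n\le\alpha^{c\delta^2\lg s/\epsilon^2},$$
*then $\Delta(B,n)>\epsilon$.*

**Theorem 3** *For $s^{-1/2}\le\epsilon\le1$, there is a prefetcher with $Cs\alpha\lg s$ bits whose excess is at most $\epsilon$ on every source, for all $n\ge\alpha^{C\lg s/\epsilon^2}$.*

A standard argument shows that the storage bound in Theorem 2 cannot be raised much.

**Proposition 1** *For $0<\epsilon\le1$, if $B\ge Cs\alpha\lg s\lg\alpha/\epsilon^2$ and $n\ge Cs\alpha\lg s/\epsilon^2$, then $\Delta(B,n)\le\epsilon$.*

**Example 1** Take $\alpha=2$ and $\epsilon=s^{-1/4}$. With $O(s^{3/2}\lg s)$ bits, excess $\epsilon$ is reached in $O(s^{3/2}\lg s)$ accesses. With $s^{1.4}$ bits, it takes $2^{\Theta(\sqrt s\lg s)}$ accesses. With only $O(s\lg s)$ bits, it still takes $2^{\Theta(\sqrt s\lg s)}$. □

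These results carry over to compression. A *$B$-bit model* is a machine as in Definition 2 whose memory state specifies a probability vector for the next page, as required by an arithmetic coder. Its *redundancy* is the expected divergence $\mathrm{KL}(p(z,\cdot)\,\|\,r)$ between the true vector and the model's vector $r$, averaged over the $n$ accesses. If we cache the $k$ pages that the model ranks highest, then Lemmas 5–7 of [ViK] give
$$\text{excess}\le\sqrt{2\cdot\text{redundancy}}.\tag{1}$$

**Corollary 1** *Let $\delta,s,\epsilon$ be as in Theorem 2, and let $Cs\alpha\lg s\le B\le s^{1-\delta}\alpha/\epsilon^2$. The least horizon at which $B$ bits can guarantee redundancy $\epsilon^2/2$ is $\alpha^{\Theta(\lg s/\epsilon^2)}$. The same holds for excess $\epsilon$. The implied constants depend only on $\delta$.*

In this range, then, prefetching by way of compression costs only a constant in the exponent. If we allow logarithmic factors, a single formula covers a wider range.

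**Theorem 4** *Let $B\ge Cs\alpha\lg s$ and $2\le n\le2^{cs}$, and put*
$$\xi=\min\left\{\frac1{\sqrt{\lg n}},\ \sqrt{\frac{s\alpha}{\min(B,n)}}\right\}.$$
*Then $\Delta(B,n)\le C\xi\lg s$. If either $\alpha=2$ or $\xi\ge C\sqrt{(\lg s)/s}$, then also $\Delta(B,n)\ge c\,\xi/\sqrt{\lg s}$.*

The case of Theorem 4 with $\alpha=2$ and small $\xi$ uses the recent memory lower bound for noisy parities [LPN]. None of the other results depends on it.

## 3 A Prefetcher with a Compressed Dictionary

Let $s^{-1/2}\le\epsilon\le1$, and put
$$\rho=\epsilon^2/4,\qquad L=\lceil16\ln s/\rho\rceil\le s^2.$$
We cut the access sequence into *windows* of length $L$.

Let $\mathcal H$ be the set of $s$-state sources, without a designated start state, whose transition probabilities are positive multiples of $s^{-4}$. Then $|\mathcal H|\le s^{5s\alpha}$. For $H\in\mathcal H$, let $H(y)$ be the probability that its output begins with $y$, when the start state is uniform.

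For any source $M$, some $H^*\in\mathcal H$ satisfies
$$Q_z(y)\le2sH^*(y)\qquad\text{for all }z\text{ and all }|y|\le L.\tag{2}$$
To see this, pad $M$ to $s$ states and keep its next-state function. Give page $a$ in state $z$ a total of $\lfloor(s^4-\alpha)p(z,a)\rfloor+1$ units of size $s^{-4}$, and assign leftover units arbitrarily. Each transition keeps at least a $1-s^{-3}$ fraction of its probability, and $(1-s^{-3})^L\ge1/2$.

A *dictionary* $\mathcal D=(y_1,\dots,y_j)$ is a sequence of strings of length at most $L$. It defines normalized weights $\pi(H)\propto\prod_iH(y_i)$ and a distribution on windows with prefix probabilities
$$R(y)=\tfrac12\sum_{H\in\mathcal H}\pi(H)H(y)+\tfrac12\alpha^{-|y|}.$$
Note that $R(y)\ge\alpha^{-L}/2$ and $R(ya)\ge s^{-4}R(y)$.

**Definition 3** Relative to $\mathcal D$, a state $z$ of $M$ is *unlearned* if $\mathrm{KL}(Q_z\|R)>8\ln s$, where both distributions are on $A^L$. A string $y$ is a *witness* for $z$ if $Q_z(y)\ge s^7R(y)$.

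Although a witness may be long, the following lemma lets us name one with $O(\lg s)$ bits.

**Lemma 1** *For each dictionary there is a list of $s^{23}$ strings of length at most $L$ that contains a witness for every unlearned state of every source.*

*Proof:* Round the transition probabilities of $M$ down to multiples of $2^{-s^3}$, and let $Q_z^-(y)$ be the resulting product along $y$. For $|y|\le L$,
$$0\le Q_z(y)-Q_z^-(y)\le L2^{-s^3}\le R(y).$$
As $M$ and $z$ vary, at most $s\,(s(2^{s^3}+1))^{s\alpha}\le2^{s^6}$ functions $Q_z^-$ arise.

Let $E$ be the set of windows having a prefix $y$ with $Q_z^-(y)\ge s^7R(y)$. Every such prefix is a witness. The shortest such prefix of a window is nonempty, say $y=y'a$, and it satisfies
$$Q_z(y)\le Q_z(y')\le(s^7+1)R(y')\le2s^{11}R(y).$$
Summing over the shortest prefixes gives $Q_z(E)\le2s^{11}R(E)$.

The ratio $Q_z/R$ is at most $s^7+1$ outside $E$, and at most $2\alpha^L\le e^{s^3}$ everywhere. Hence
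$$\mathrm{KL}(Q_z\|R)\le\ln(s^7+1)+2s^{14}R(E).$$
An unlearned state must therefore have $R(E)>s^{-15}$.

Draw $s^{21}$ independent windows from $R$. They all miss a given set of probability above $s^{-15}$ with probability at most $e^{-s^6}$. Since there are at most $2^{s^6}$ sets $E$, some draw meets every $E$ with $R(E)>s^{-15}$. List the nonempty prefixes of the drawn windows, and pad the list with repetitions. □

Fix one such list for each dictionary. Our prefetcher $\mathcal S$ works in *epochs* of $T=2\alpha^L$ windows, starting from the empty dictionary.

1. At the start of an epoch, it picks a uniformly random entry $y$ from the list of the current dictionary.
2. After seeing the prefix $w$ of a window, it gives page $a$ probability $R(wa)/R(w)$ and caches the $k$ most probable pages.
3. It counts the windows of the epoch that begin with $y$. If there are at least $s^3TR(y)$, we say that $y$ *passes*.
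4. If $y$ passes and the dictionary has fewer than $5s\alpha$ entries, it appends $y$, *storing only the position of $y$ in the list*.

After a *block* of $s^{28}$ epochs, $\mathcal S$ empties its dictionary and begins again.

The stored positions determine the dictionary by induction, since each list depends only on the earlier entries. They occupy $O(s\alpha\lg s)$ bits. The tested position, the current window, and the counters occupy $O(L\lg\alpha)=O(s\alpha\lg s)$ more.

## 4 Analysis of the Prefetcher

### 4.1 Bounds on Compression

**Theorem 5** *The model used by $\mathcal S$ has redundancy at most $\epsilon^2/2$ on every source, for all $n\ge\alpha^{2L}$.*

The proof needs two lemmas. Both concern a single block, begun in an arbitrary state of the source.

**Lemma 2** *The expected number of passes in a block is at most $6s^2$.*

*Proof:* Call a pass *false* if $H^*(y)<2sR(y)$. For such a string $y$, inequality (2) shows that each window begins with $y$ with conditional probability at most $4s^2R(y)$, whatever the past. Since $TR(y)\ge1$, the Chernoff bound limits the probability of a false pass in an epoch to $2^{-s^3}$.

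Any other pass has $H^*(y)\ge s\sum_H\pi(H)H(y)$, so appending $y$ multiplies $\pi(H^*)$ by at least $s$. This weight starts at $1/|\mathcal H|\ge s^{-5s\alpha}$ and cannot exceed 1. A block without false passes thus has at most $5s\alpha\le 5s^2$ passes. Blocks with a false pass add at most $s^{56}2^{-s^3}$ to the expectation. □

**Lemma 3** *The expected fraction of windows in a block that start in an unlearned state is at most $2/s^2$.*

*Proof:* Call an epoch *poor* if at least $T/s^2$ of its windows start in unlearned states. Condition on everything before the epoch. For each unlearned state $z$, fix a witness $y_z$ in the current list.

We may generate the windows that start in $z$ as successive terms of an independent sequence with law $Q_z$. Among the first $\lceil T/s^3\rceil$ terms, the expected number that begin with $y_z$ is at least $s^4TR(y_z)\ge s^4$. The actual number is therefore at least $s^3TR(y_z)$, except with probability $e^{-s^4/8}$.

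In a poor epoch, some unlearned state starts at least $T/s^3$ windows. Outside an event of probability $se^{-s^4/8}$, some list entry would then pass if it were tested. The tested entry is independent of the epoch's accesses, so
$$\Pr(\text{pass})\ge s^{-23}\big(\Pr(\text{poor})-se^{-s^4/8}\big).$$
Summing over epochs and using Lemma 2, we expect at most $7s^{25}$ of the $s^{28}$ epochs to be poor. The fraction in the lemma is at most $1/s^2+7/s^3\le2/s^2$. □

*Proof of Theorem 5:* By the chain rule, a window that starts in state $z$ contributes expected total divergence $\mathrm{KL}(Q_z\|R)$. This is at most $8\ln s$ unless $z$ is unlearned, and is always at most $\ln(2\alpha^L)\le2L\ln s$. By Lemma 3, the redundancy over a block is at most
$$\frac{8\ln s}{L}+\frac{4\ln s}{s^2}\le\rho,$$
where we used $\rho\ge1/(4s)$.

We have $\alpha^L\ge2^{64\ln s}\ge s^{44}$, so a block has length $2s^{28}L\alpha^L\le\alpha^{2L}$. For $n\ge\alpha^{2L}$, the first $n$ accesses are covered by blocks of total length at most $2n$. Divergences are nonnegative, so the redundancy is at most $2\rho=\epsilon^2/2$. □

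### 4.2 Bounds on Fault Rate

*Proof of Theorem 3:* Combine Theorem 5, inequality (1), and the storage count in Section 3. □

*Proof of Proposition 1:* There are at most $N=s\cdot s^{s\alpha}2^{s\alpha}$ deterministic prefetchers with $s$ states. They include the optimal prefetcher for every source and start state.

On any sequence of length $n_0$, exponential weighting of these prefetchers incurs at most $\sqrt{n_0\ln N/2}$ expected faults more than the best of them [CeL, Theorem 2.2]. Run it on blocks of length $n_0=\lceil2\ln N/\epsilon^2\rceil$, storing the accesses of the current block and recomputing the weights from them. The excess is at most $\epsilon/2$ on each block, and hence at most $\epsilon$ for $n\ge n_0$. □

## 5 Lower Bounds

### 5.1 Sources That Read and Write

Fix disjoint groups $A_0,A_1$ of $k$ pages each. To *write a bit $u$ with bias $\eta$*, a source chooses $A_u$ with probability $1/2+\eta$, chooses the other group otherwise, and emits a uniform page of the chosen group.

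At such an access, define the prefetcher's *guess* to be 0 with probability equal to the fraction of $A_0$ in the cache, and 1 otherwise. Suppose that the cache holds a fraction $\kappa$ of $A_u$. Then the guess is right with probability at least $\kappa$. The hit probability is at most $1/2+\eta-2\eta(1-\kappa)$, compared with the optimum $1/2+\eta$. Hence
$$\text{expected excess at this access}\ \ge\ 2\eta\,\Pr(\text{guess}\ne u).\tag{3}$$

A cycle of $s$ states that writes a random $s$-bit string with bias $1/2$ shows that $\Delta(B,n)\ge1/2$ for $n\le s$. *From now on we assume $n>s$.*

Let $\alpha_0$ be the largest power of two not exceeding $\alpha$, and let $m\ge\alpha_0$ be a power of two. To *read an index* in $[m]$, a source emits $d=\lceil\lg m/\lg\alpha_0\rceil$ independent pages and interprets them as digits. The first is uniform on $m/\alpha_0^{d-1}$ fixed pages, and the others are uniform on $\alpha_0$ fixed pages. The index is uniform, and the tree of partial indices has at most $2m/\alpha_0$ internal nodes.

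**Definition 4** Let $x=(x_1,\dots,x_K)$ be tables $x_j:[m]\to\mathbb F_2^b$. The source $M_x$ repeats the following *round*. It reads indices $a=(a_1,\dots,a_K)$, accumulating the sum
$$u=x(a):=x_1(a_1)+\dots+x_K(a_K).$$
It then writes each of the $b$ bits of $u$, $\tau$ times in succession, with bias $\eta$.

The number of states of $M_x$ is at most
$$\frac{2m}{\alpha_0}\big(1+(K-1)2^b\big)+b\tau2^b.\tag{4}$$
We always choose $x$ uniformly and bound the average excess. Our rounds will have length at most $s/2$, so complete rounds cover at least $n/2$ accesses.

*Proof of Theorem 1:* Take $K=\tau=1$, $\eta=1/2$, and $b=\lfloor(\lg s)/2\rfloor$. Let $m$ be the largest power of two not exceeding $s\alpha_0/4$. Then (4) is at most $s$, and $d\le\lg s\le3b$. Also $m\ge s\alpha/16$, which gives $B\le mb/2$.

Let $v$ be the memory state at the start of a round. The table entries are independent, and $a$ is independent of $(x,v)$. Thus, in bits,
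$$I(u;v,a)=\frac1m\sum_{i=1}^mI(x_1(i);v)\le\frac Bm\le\frac b2.$$
The guess of each bit of $u$ depends only on $v$, $a$, the earlier bits, and independent randomness. By the chain rule, Fano's inequality, and concavity, the average error probability of the $b$ guesses has binary entropy at least $1/2$. It therefore exceeds $0.11$.

There are at least $n/(8b)$ complete rounds. By (3), the excess is at least $0.11/8>1/80$. □

### 5.2 What a Small Memory Can Predict

In this subsection, let $t=2^b\ge2$, let $q\ge16$ be an integer, and assume that $K=16q$ and $m\ge10t^3$. Put
$$\gamma=t^{-q},\qquad\Lambda=\exp\big(qm/(10t^2)\big).$$
Then $\Lambda\ge1/\gamma\ge2t$.

A *sample* is a pair $\omega=(a,x(a))$ with $a$ uniform. Let $U$ be the uniform distribution on all pairs $(a,u)$. Given $x$, a sample has density $1+f_\omega(x)$ with respect to $U$, where
$$f_{(a,u)}(x)=t\,[x(a)=u]-1.$$
Norms and inner products of functions of $x$ refer to the uniform probability measure.

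**Lemma 4** *If $\phi\ge0$ and $\|\phi\|_2\le\Lambda^5\|\phi\|_1$, then*
$$U\{\omega:|\langle\phi,f_\omega\rangle|>\gamma\|\phi\|_1\}\le\gamma^3.$$

*Proof:* For two table sequences $x,y$, let
$$G(x,y)=\mathbb E_U f_\omega(x)f_\omega(y)=t\Pr_a\big(x(a)=y(a)\big)-1=\sum_{\chi\in\mathbb F_2^b\setminus\{0\}}\ \prod_{j=1}^K\beta_j(\chi),$$
where $\beta_j(\chi)$ is the average of $(-1)^{\chi\cdot(x_j(i)+y_j(i))}$ over $i\in[m]$.

Fix $x$ and $\chi$, and choose $y$ uniformly. The $\beta_j(\chi)$ are independent averages of $m$ random signs. By Hoeffding's inequality, the probability that at least $8q$ of them exceed $1/t$ in absolute value is at most
$$2^{16q}\big(2e^{-m/(2t^2)}\big)^{8q}=2^{24q}\Lambda^{-40}\le\Lambda^{-16}.$$
So for each $x$, we have $|G(x,y)|\le t\cdot t^{-8q}\le\gamma^7$ for all but a $t\Lambda^{-16}$ fraction of $y$.

The function $G$ is symmetric, and $|G|\le t$ everywhere. On the exceptional pairs we use $\phi(x)\phi(y)\le(\phi(x)^2+\phi(y)^2)/2$, obtaining
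$$\mathbb E_U\langle\phi,f_\omega\rangle^2\le\gamma^7\|\phi\|_1^2+t^2\Lambda^{-16}\|\phi\|_2^2\le\gamma^5\|\phi\|_1^2.$$
Markov's inequality completes the proof. □

**Lemma 5** *Let a randomized, time-dependent machine with $B\le q^2m/(10t^2)$ bits read independent samples $\omega_1,\omega_2,\dots$. Let $v_i$ be its state after $i$ samples. For every $i<N:=\lfloor t^{q/2}\rfloor$ and every function $\Phi$ with values in $[0,1]$,*
$$\mathbb E\,\Phi(v_i,\omega_{i+1})\le\mathbb E\,\Phi(v_i,\omega')+1/64,$$
*where $\omega'\sim U$ is independent of $v_i$.*

*Proof:* Regard states at different times as distinct nodes. We stop the computation early, by rules defined inductively over the times $0,\dots,N-1$.

Let $P(v)$ be the probability of reaching $v$ without having stopped. When $P(v)>0$, let $\mu_v$ be the density of $x$ given this event. Let $\tilde\mu_v$ be $\mu_v$ with its values above $\Lambda^2/\gamma$ replaced by zero. At node $v$, with next sample $\omega$, we check the following conditions in order and stop if one holds:

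- (a) $\|\mu_v\|_2>\Lambda$;
- (b) $\mu_v(x)>\Lambda^2/\gamma$;
- (c) $|\langle\tilde\mu_v,f_\omega\rangle|>\gamma$.

Suppose that (a) fails at $v$. Then (b) has conditional probability at most $\gamma\|\mu_v\|_2^2/\Lambda^2\le\gamma$, so $\|\tilde\mu_v\|_1\ge1-\gamma$. Lemma 4 applies to $\tilde\mu_v$. Since the density of a sample is at most $t$, rule (c) has conditional probability at most $t\gamma^3\le\gamma$.

For a pair $(v,\omega)$ at which (a) and (c) fail, put
$$c_{v,\omega}=\langle\tilde\mu_v,1+f_\omega\rangle\in[1-2\gamma,\,1+\gamma].$$
The probability of leaving $v$ on $\omega$ without stopping is $P(v)U(\omega)c_{v,\omega}$. Given this event, the density of $x$ is $\tilde\mu_v(1+f_\omega)/c_{v,\omega}$, whose 2-norm is at most $2t\Lambda\le\Lambda^2$. Each density at the next time is a mixture of these. Hence $\|\mu_v\|_2\le\Lambda^2$ at every node.

To bound the probability of (a), fix a node $w$ that satisfies it, and define
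$$Z_i=\sum_{v\text{ at time }i}P(v)\langle\mu_v,\mu_w\rangle^q.$$
Then $Z_0=1$. Put $\phi_v=\tilde\mu_v\mu_w$. Convexity of the $q$th power gives
$$Z_{i+1}\le(1-2\gamma)^{-q}\sum_vP(v)\,\mathbb E_U\langle\phi_v,1+f_\omega\rangle^q,$$
where the sum is over the nodes at time $i$ at which (a) fails.

If $\|\phi_v\|_1<1$, the expectation is at most $t^q=1/\gamma$. Otherwise Lemma 4 applies, because $\|\phi_v\|_2\le(\Lambda^2/\gamma)\Lambda^2\le\Lambda^5$. In that case the expectation is at most
$$\big((1+\gamma)^q+\gamma^3t^q\big)\|\phi_v\|_1^q\le e^{2q\gamma}\langle\mu_v,\mu_w\rangle^q.$$
It follows that $Z_{i+1}\le e^{5q\gamma}(Z_i+1/\gamma)$. Since $5q\gamma N\le5q2^{-q/2}<1$, we get $Z_i\le e(1+N/\gamma)\le\gamma^{-2}$ for all $i\le N$.

The node $w$ alone contributes at least $P(w)\Lambda^{2q}$ to the potential at its own time. So $P(w)\le\gamma^{-2}\Lambda^{-2q}$. There are at most $N2^B\le N\Lambda^q$ nodes, and thus (a) occurs with probability at most $\gamma^{-3}\Lambda^{-q}\le\gamma$.

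The total probability of stopping is at most $\gamma+2N\gamma\le3\sqrt\gamma$. The probability of leaving $v$ on $\omega$ without stopping is at most $(1+\gamma)\Pr(v_i=v)U(\omega)$. Hence the first expectation in the lemma exceeds the second by at most $3\sqrt\gamma+\gamma\le1/64$. □

### 5.3 The Tradeoff

The following theorem is the detailed form of Theorem 2. Its parameter $b$ trades the bound on storage against the bound on time.

**Theorem 6** *Let $b\ge1$ be an integer with $2^{5b}\le s\epsilon^2$, and suppose that*
$$\tau=\Big\lfloor\frac1{3200\epsilon^2}\Big\rfloor,\qquad q=\Big\lfloor\frac{b\tau\lg\alpha}{96\lg s}\Big\rfloor\ge16.$$
*If $B\le qs\alpha/(2560\cdot8^b)$ and $n\le2^{bq/2}$, then $\Delta(B,n)>\epsilon$.*

*Proof:* Use $M_x$ with $t=2^b$, $K=16q$, and $\eta=10\epsilon$. Since $\tau\ge1$, we have $\eta<1/4$. Let $m$ be the largest power of two not exceeding $s\alpha_0/(4Kt)$.

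We first check the parameters. From $K\le b\tau\le t/(3200\epsilon^2)$ and $t^5\le s\epsilon^2$, we get $m\ge400\alpha_0t^3$ and $b\tau t\le s/4$. Hence (4) is at most $s$. Next,
$$d\le\frac{\lg s}{\lg\alpha_0}+2\le\frac{6\lg s}{\lg\alpha},$$
so $Kd\le b\tau$. Thus at least half of each round is spent writing, and a round has length at most $s/2$. Finally, $m\ge s\alpha/(256qt)$, which gives $B\le q^2m/(10t^2)$.

The accesses of a round can be generated from its sample $(a,u)$ with no other knowledge of $x$. Observed at the boundaries of rounds, a $B$-bit prefetcher is therefore a machine of the kind in Lemma 5. There are at most $n\le t^{q/2}$ complete rounds.

Fix a writing access in one of these rounds. Let $\Phi(v,\omega)$ be the probability that the guess there is right, given the memory state $v$ at the start of the round and the sample $\omega$.

If $\omega$ is replaced by an independent uniform pair, the bit being written is uniform. The only evidence about it comes from its earlier repetitions, of which there are fewer than $\tau$. For each repetition, the divergence between the two possible laws is
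$$2\eta\ln\frac{1+2\eta}{1-2\eta}\le16\eta^2.$$
By Pinsker's inequality, the two laws of the evidence are within total variation distance $\sqrt{8\tau\eta^2}\le1/2$. So the guess is right with probability at most $3/4$.

By Lemma 5, the actual guess is wrong with probability at least $15/64$. Complete rounds contain at least $n/4$ writing accesses. Inequality (3) now gives excess at least
$$\frac14\cdot2\eta\cdot\frac{15}{64}>1.1\,\epsilon.\qquad\square$$

*Proof of Theorem 2:* Take $b=\lfloor(\delta\lg s)/5\rfloor$, so that $2^{5b}\le s^\delta\le s\epsilon^2$. For large $s$, we have $q\ge c\delta\lg\alpha/\epsilon^2\ge16$. Since $8^b\le s^{3\delta/5}$, the storage bound in Theorem 6 exceeds $s^{1-\delta}\alpha/\epsilon^2$ for large $s$. Also $bq/2\ge c\delta^2\lg s\lg\alpha/\epsilon^2$. □

*Proof of Corollary 1:* The upper bounds are Theorems 3 and 5. The lower bounds follow from Theorem 2 and inequality (1). □

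### 5.4 Very Small Excess

When $\epsilon$ is below $s^{-1/2}$, a source has too few states to count $1/\epsilon^2$ repetitions. It can still release a noisy version of each bit. We use the following result, conjectured by Garg, Kothari, Liu, and Raz [GKL].

**Fact 1** [LPN, Theorem 1.1] *There is $c_0>0$ such that the following holds for all large $\nu$ and all $0<\theta<1$. Let $x$ be uniform in $\mathbb F_2^\nu$. Let independent samples $(a,y)$ have $a$ uniform, and $y=a\cdot x$ with probability $(1+\theta)/2$ independently of $a$. No branching program with $c_0\nu^2/\theta^2$ bits of memory, reading at most $2^{c_0\nu}$ samples once each, outputs $x$ with probability $0.99$ or more.*

Randomized programs are covered as well, since their coins can be fixed.

**Theorem 7** *If $\epsilon\le c/\sqrt s$, $B\le cs/\epsilon^2$, and $n\le2^{cs}$, then $\Delta(B,n)\ge\epsilon$.*

*Proof:* Put
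$$\zeta=10^{-4},\qquad\nu=\lfloor\zeta s/8\rfloor,\qquad W=\lceil\sqrt\nu\rceil,\qquad\eta=8\epsilon/\zeta^3.$$
For small $c$, we have $\eta\sqrt s\le\zeta$.

In each round, the source reads a uniform $a\in\mathbb F_2^\nu$, one bit per access, and computes $u=a\cdot x$. It then writes $u$ with bias $\eta$ until one group has been chosen $W$ times more often than the other. Let $y$ be the index of that group. The source needs at most $2\nu+4W\le s$ states.

Let $\lambda=(1+2\eta)/(1-2\eta)$. Every complete writing phase that ends with $y$ is exactly $\lambda^W$ times likelier under $u=y$ than under $u\ne y$. Hence, given $y$, the phase is independent of $u$. By symmetry, $y=u$ with probability $(1+\theta)/2$, where
$$\theta=\tanh\big(\tfrac12W\ln\lambda\big)\le4W\eta.$$
A round can therefore be generated exactly from one sample of Fact 1. A program with $B+\lg n+2$ bits can simulate the prefetcher and its clock up to time $n$.

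By Wald's identity, a writing phase has expected length $W\theta/(2\eta)\le2W^2$. So a round has expected length at most $4\nu$. Put $J=\lfloor\zeta n/(4\nu)\rfloor$ and $I=\lfloor\zeta\nu\rfloor$, and note that $JI\ge\zeta^2n/16$.

By Markov's inequality, the first $J$ rounds end by time $n$ except with probability $\zeta$. Over $I$ writing accesses, the difference between the two group counts has drift at most $W/2$. By Kolmogorov's inequality, a phase ends within $I$ accesses with probability at most $4I/W^2\le4\zeta$.

Suppose that the excess, averaged over $x$, is at most $\epsilon$. By (3), there are $j\le J$ and $i\le I$ for which the probability that the $i$th writing access of round $j$ occurs by time $n$ with a wrong guess is at most
$$\frac{\epsilon n}{2\eta JI}\le\zeta.$$
So with probability at least $1-6\zeta$, this access occurs by time $n$ and the guess is right.

Replace the preceding $i-1$ group choices of that round by fair coins. By Pinsker's inequality, this changes the probability by at most $\eta\sqrt{2I}\le\zeta$. The program's state after $j-1$ samples now defines a randomized function of $a$ alone that equals $a\cdot x$ with probability at least $1-7\zeta$.

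With probability at least $1-28\zeta>0.99$, this function has error below $1/4$. Distinct parities differ on half of all inputs, so the function then identifies $x$. But $c_0\nu^2/\theta^2=\Omega(s/\epsilon^2)$ and $\nu=\Omega(s)$, so for small $c$ this contradicts Fact 1. □

*Proof of Theorem 4:* For the upper bound, apply Theorem 3 with $\epsilon=C\lg s/\sqrt{\lg n}$, or Proposition 1 with $\epsilon=C\lg s\sqrt{s\alpha/\min(B,n)}$. The first value is at least $s^{-1/2}$, and a value above 1 needs no proof.

For the lower bound, note that the excess depends only on the distribution of the cache given the past accesses. Any prefetcher can thus be replaced by one that stores those accesses. So we may replace $B$ by
$$B'=\min(B,n\lceil\lg\alpha\rceil)\le2s\alpha\lg\alpha/\xi^2.$$

Put $\epsilon=c_1\xi/\sqrt{\lg s}$ for a small constant $c_1$. If $s\epsilon^2\ge32$, apply Theorem 6 with $b=1$. Here $q=\Omega(\lg\alpha/(c_1^2\xi^2))$ and $\lg n\le1/\xi^2$, so its hypotheses hold. This covers the case $\xi\ge C\sqrt{(\lg s)/s}$.

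If $s\epsilon^2<32$ and $\alpha=2$, apply Theorem 7 to a small constant multiple of $\epsilon$. □

## 6 Conclusions

When $1/\epsilon^2$ is a fixed power of $s$ below $s$, the storage of the Ziv–Lempel prefetcher can be cut to the size of a next-state table, at the cost of only a constant in the exponent of its convergence bound. Improving that bound by more requires storage close to the size of a full training sequence. Within this range of storage, the same limit applies to sequential compression, so designing a prefetcher directly cannot avoid it.

Three questions remain open. First, our prefetcher computes with exponentially many hypotheses, and we do not know whether its storage bound is attainable with efficient computation. Second, Theorem 2 gives up a factor $s^\delta$ in storage, so the exact tradeoff for constant $\epsilon$ is undetermined. Third, Theorem 7 lacks the factor $\alpha$ that would extend Theorem 4 to all $\alpha\le s$ at very small excess.
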